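# The Factorised Boomerang Sampler on Long Diffusion Bridges

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how the cost of the Factorised Boomerang Sampler grows with the length $T$ of a diffusion bridge with periodic drift, such as the sine diffusion on which the sampler was first demonstrated. Such diffusions look Brownian on both small and large scales, which suggests that a well chosen Gaussian reference measure should make them cheap to sample. We show that it does not. We fix the mesh width and keep the refreshment rates bounded below. The optimally refreshed Faber–Schauder sampler with subsampling then has relaxation time of exact order $T^2$, during which it makes of order $T^{7/2}$ reflections. With exact gradients the number of reflections drops to $T^3$, up to logarithmic factors. No choice of Gaussian reference measure or basis can improve the exponent $3$.

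## 1. Introduction

The Boomerang Sampler (Bierkens et al., 2020) follows the Hamiltonian flow of a Gaussian reference measure and corrects for the rest of the target by reflections. Its factorised version (FBS) was introduced with an application to bridges of $dX_t=\alpha\sin(X_t)\,dt+dB_t$, expanded in the Faber–Schauder basis. The fine coefficients are almost Gaussian and are rarely reflected, so increasing the resolution is cheap.

In this paper we ask what happens when the bridge is made longer. By homogenisation, the sine diffusion behaves on large scales like a Brownian motion with reduced variance. The coarse coefficients should therefore be almost Gaussian too. Can a reference measure and basis adapted to both ends of the range of scales make long bridges cheap? We answer this in three steps.

1. For the subsampled Faber–Schauder sampler, the optimal number of reflections per relaxation time is of order $T^{7/2}$.
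2. With exact gradients, at most of order $T^3\log^3T$ reflections are needed.
3. Every FBS needs at least of order $T^3/\log T$ reflections to decorrelate the area under the path, whatever its reference measure, basis or subsampling scheme.

The lower bounds assume a lower bound on the refreshment rates, which the original implementation satisfies.

The Faber–Schauder approach to bridge sampling by piecewise deterministic processes is due to Bierkens et al. (2021), who give an informal scaling analysis. Dobson & Bierkens (2023) prove exponential convergence of the Boomerang Sampler in infinite dimensions. The general rates of Andrieu et al. (2021) and Lu & Wang (2022) take a Poincaré constant as input. Our target is not log-concave in general, and the usual perturbation argument bounds this constant only by $e^{CT}$. We know of no earlier upper bound polynomial in $T$ for this sampler. Spectral gaps of diffusive order are known when the potential acts on increments (Caputo, 2003) and for a hierarchical sine-Gordon model (Bauerschmidt & Bodineau, 2020). We prove one, in a stronger $\ell^1$ form, for a periodic potential of any strength acting on the path itself.

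On the side of lower bounds, Chevallier (2026) gives a complexity bound of order $\sqrt d$ for traditional piecewise deterministic samplers, and lists the Boomerang Sampler as a possible way around it. Hird & Livingstone (2023) exhibit targets whose condition number no linear preconditioner improves. Closest in spirit is the non-rigorous analysis of Grabenstein & Pinn (1992), who found that a periodic potential obstructs the coarse moves of multigrid Monte Carlo.

### Notation

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the $L^2$ norm under the stationary distribution. Positive constants $c,C$ may change from line to line. They depend only on the drift $b$, the mesh width $h$ and the parameter $\lambda$ below, and in particular not on $T$, the endpoints or the basis. We write $A\asymp B$ for $cB\le A\le CB$. All statements are for $T\ge C$.

## 2. The Factorised Boomerang Sampler

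### 2.1 Diffusion bridges

Let $b$ be a non-constant trigonometric polynomial, for example $b=\alpha\sin$ with $\alpha>0$. The bridge of $dX_t=b(X_t)\,dt+dB_t$ has density proportional to $\exp(-\frac12\int_0^T(b^2+b')(X_t)\,dt)$ relative to the Brownian bridge.

We fix $h>0$, take $T=nh$ with $n$ a power of two, and evaluate the integral by the trapezoidal rule. (Bierkens et al. (2020) integrate along the interpolated path instead.) With $d=n-1$ and arbitrary endpoints $y_0,y_n$, the target is $\Pi(dy)\propto e^{-E(y)}dy$ on $\mathbb R^d$, where
$$
E(y)=\frac1{2h}\sum_{s=1}^n(y_s-y_{s-1})^2+\sum_{s=1}^dW(y_s),\qquad W=\frac h2(b^2+b').
$$
We use only that $W$ is a non-constant trigonometric polynomial. We write $D_s=\partial/\partial y_s$, and put $S=\sum_{s=1}^dy_s$, which is the area under the path up to an affine transformation. For $\phi\in\mathbb R^d$, extended by $\phi(0)=\phi(n)=0$, the Cameron–Martin norm is given by $|\phi|_H^2=h^{-1}\sum_s(\phi(s)-\phi(s-1))^2$.

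### 2.2 General reference measures

Choose $y_\star\in\mathbb R^d$ and any basis $\phi_1,\dots,\phi_d$, and write $y=y_\star+\sum_kx_k\phi_k$. A standard normal reference measure for $x$ corresponds to $\mathcal N(y_\star,\sum_k\phi_k\phi_k^\top)$ for $y$. Every Gaussian reference measure, and every factorisation of it, arises in this way. Put
$$
U(x)=E(y)-\tfrac12|x|^2,\qquad \partial_k=\partial/\partial x_k,\qquad G_k=\partial_kU .
$$

The FBS follows $\dot x=v$, $\dot v=-x$. The component $v_k$ is redrawn from $\mathcal N(0,1)$ at rate $\lambda_k$, and changes sign at rate
$$
\Lambda_k(x,v)=\tfrac12\big(v_kG_k(x)+|v_k|\gamma_k(x)\big).
$$
Here $\gamma_k\ge|G_k|$ is continuous and of at most linear growth. Exact gradients correspond to $\gamma_k=|G_k|$. Under subsampling, $\gamma_k$ is the mean absolute value of the unbiased estimator of $G_k$.

The stationary distribution is $\mu=\Pi\otimes\mathcal N(0,I)$, and the mean number of reflections per unit time is
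$$
\rho=(2\pi)^{-1/2}\sum_k\mathbb E\gamma_k .
$$
With $P_t$ the transition semigroup, the relaxation time is
$$
\tau=\inf\{t:\|P_tf\|\le\tfrac12\|f\|\text{ for all mean zero }f\in L^2(\mu)\}.
$$
Like Bierkens et al. (2020) we count reflections, so our measure of cost is $\rho\tau$.

### 2.3 The Faber–Schauder sampler

Here $k$ runs over the dyadic subintervals $[a,a+\ell]$ of $[0,n]$, with lengths $\ell=\ell_k\in\{2,4,\dots,n\}$. The vector $\phi_k$ is the symmetric hat function of height $\sqrt{h\ell}/2$ on this interval, and $y_\star$ interpolates the endpoints linearly. The $\phi_k$ are orthonormal for $|\cdot|_H$, the reference measure is the Brownian bridge, and
$$
x_k=\frac{2y_{a+\ell/2}-y_a-y_{a+\ell}}{\sqrt{h\ell}},\qquad G_k=\sum_s\phi_k(s)W'(y_s).\tag{1}
$$
Subsampling evaluates one random term of this sum, which gives $\gamma_k=\sum_s\phi_k(s)|W'(y_s)|$. Note that $|\phi_k|\asymp\ell_k$, and that $\gamma_k\le C\ell_k^{3/2}$ with or without subsampling.

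## 3. Scaling for long bridges

### 3.1 Scaling of the Faber–Schauder sampler

**Theorem 3.1.** *Fix $\lambda>0$ and consider the Faber–Schauder sampler.*

*(i) With subsampling, $\rho\asymp T^{3/2}$. If all $\lambda_k\ge\lambda$, then $\tau\ge cT^2$.*

*(ii) With exact gradients, $\rho\asymp T\log T$.*

*(iii) In both cases, if $\lambda_k=\lambda\ell_k^\beta$ with $0\le\beta\le3/2$, then*
$$
\tau\le CT^2L^2,\qquad L=\sum_{\ell=2,4,\dots,n}\ell^{1-\beta}.
$$

With subsampling and $\beta=3/2$ we have $L\asymp1$, and hence
$$
\tau\asymp T^2,\qquad \rho\tau\asymp T^{7/2}.
$$
By (i), no other refreshment rates $\lambda_k\ge\lambda$ improve these orders. With exact gradients and $\beta=1$ we obtain $\rho\tau\le CT^3\log^3T$. In both cases $\sum_k\lambda_k\asymp\rho$, so counting refreshments as well does not change the cost. For comparison, if $b=0$ and $\lambda_k=\lambda$, there are no reflections and $\tau$ does not depend on $T$.

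### 3.2 Dependence upon reference measure and basis

**Theorem 3.2.** *Consider any sampler of Section 2.2 with $\lambda_k\ge\lambda|\phi_k|_H$ for all $k$. Run it in stationarity, and let $R=\rho t$ be the expected number of reflections up to time $t$. Then*
$$
\mathbb E(S_t-S_0)^2\le C\big(T+R\log(2+R)\big),\qquad\text{whereas}\qquad \operatorname{Var}S\ge cT^3 .
$$
*In particular $\rho\tau\ge cT^3/\log T$.*

Thus for $R\le cT^3/\log T$ all autocorrelations of $S$ along the run exceed $1/2$. Its time average is then worth fewer than two independent samples.

*Remark 3.3.* If the reference covariance is at most a constant multiple of that of the Brownian bridge, then $|\phi_k|_H$ is bounded. The hypothesis then only asks that the refreshment rates are bounded below. This includes any bounded level-dependent rescaling of the Faber–Schauder or Fourier coefficients.

The mechanism is as follows. A coarse basis function moves many points of the path at once, so it changes $S$ quickly. However, $S$ differs negligibly from an observable $F$ whose gradient has conditional mean zero at every site. The contributions of different sites to $\partial_kF$ cancel, leaving a term of size $|\phi_k|$. The reflection rate of coordinate $k$ is at least of the same size, because a Gaussian reference measure removes only an affine part of the gradient. Each reflection therefore adds only a bounded amount, up to a logarithm, to the mean square displacement of $F$.

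Appendix A proves Theorem 3.2 and Theorem 3.1(i)–(ii). Appendices B and C prove Theorem 3.1(iii).

## 4. Conclusion

For periodic drift the optimal cost exponent of the FBS is $3$. The Faber–Schauder sampler attains it with exact gradients, while subsampling raises it to $7/2$. These are counts of reflections, and an exact gradient at a coarse level is more expensive than a subsampled one.

Some questions remain. We have not tracked the dependence of the constants on $h$, and the bounds around $T^3$ differ by logarithms. For the subsampled sampler with equal refreshment rates at all levels, we obtain only $cT^2\le\tau\le CT^4$.

## A. Lower bounds

Given all other coordinates, $y_s$ has density $q_{m_s}$, where $m_s=(y_{s-1}+y_{s+1})/2$ and
$$
q_m(y)\propto\exp\big(-(y-m)^2/h-W(y)\big).
$$
Coordinates at pairwise non-adjacent sites are independent given the remaining ones.

### A.1 A slow observable

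**Lemma A.1.** $\operatorname{Var}S\ge cn^3$.

*Proof.* Write $y_s=\theta_s+2\pi z_s$ with $\theta_s\in[0,2\pi)$ and $z_s\in\mathbb Z$, and put $j_s=z_s-z_{s-1}$. Condition on all $\theta_s$ and on the sums $j_s+j_{s+n/2}$ for $1\le s\le n/2$. Since $W$ is periodic, $j_1,\dots,j_{n/2}$ are then independent. Each has a law on $\mathbb Z$ proportional to $\exp(-4\pi^2(j-a)^2/h)$ for some real $a$. The variance of this law is positive, continuous and periodic in $a$, hence at least $c$.

The coefficient of $j_s$ in $S$ is $2\pi(n-s)$. Conditionally, therefore, $S$ equals $\pi n\sum_{s\le n/2}j_s$ plus a constant. ∎

**Lemma A.2.** *There is a smooth $F$, with gradient of at most linear growth, such that $\|F-S\|^2\le Cn$ and the following holds. For every $\phi\in\mathbb R^d$ we can write $\sum_s\phi(s)D_sF=\sum_sw_s$, where $w_s$ depends only on $y_{s-1},y_s,y_{s+1}$, and*
$$
\Big\|\sum_{s\in A}w_s\Big\|\le C|\phi|\ \text{ for every set }A,\qquad \Big\|\sum_sw_s\Big\|_{L^4}\le C\sum_s|\phi(s)| .
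$$

*Proof.* Let $r_m(y)=W'(y)-a_0(m)-a_1(m)(y-m)$ be the component of $W'$ orthogonal to the affine functions in $L^2(q_m)$. Since $W'$ is not affine, $V(m)=\int r_m^2q_m$ is positive. The functions $a_0,a_1,V$ are smooth and periodic. Hence $g(y,m)=-r_m(y)/V(m)$ satisfies $|g|+|\nabla g|\le C(1+|y-m|)$.

The function $g$ is orthogonal to the affine functions, and $\int gW'q_m=-1$. Integrating by parts in $y$, and differentiating $\int gq_m=0$ in $m$, we find
$$
\int(1+\partial_yg)\,q_m\,dy=0,\qquad\int(\partial_mg)\,q_m\,dy=0 .
$$
The second identity uses that $\partial_m\log q_m$ is affine in $y$.

Put $F=\sum_s(y_s+g(y_s,m_s))$ and
$$
w_s=\phi(s)\big(1+\partial_yg(y_s,m_s)\big)+\tfrac12\big(\phi(s-1)+\phi(s+1)\big)\partial_mg(y_s,m_s).
$$
Then $w_s$ has mean zero given all coordinates other than $y_s$, so $\mathbb Ew_rw_s=0$ for $|r-s|\ge2$. The same holds for the terms $g(y_s,m_s)$. All three bounds follow, since the moments of $y_s-m_s$ are uniformly bounded. ∎

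### A.2 Displacement

The next lemma adapts the forward–backward martingale argument of Lyons & Zheng (1988); see also Komorowski et al. (2012).

**Lemma A.3.** *For any sampler of Section 2.2 in stationarity,*
$$
\mathbb E(S_t-S_0)^2\le Cn+Ct\sum_k\mathbb E\frac{(\partial_kF)^2}{\gamma_k+\lambda_k+1/t}.\tag{2}
$$

*Proof.* The stationary process has the same law after reversing time and negating the velocities (cf. Andrieu & Livingstone, 2021). Indeed, compare the densities of a path and of its reversal. Each reflection has the same rate in both directions. The total rates differ by $\langle v,\nabla U\rangle$, whose integral cancels the ratio of the values of $e^{-U}$ at the two ends. The Gaussian factors cancel against the refreshment densities.

Let $a_k=\partial_kF/(\gamma_k+\lambda_k+1/t)$, so that
$$
F_t-F_0=\int_0^t\sum_kv_ka_k(\gamma_k+\lambda_k+1/t).
$$
We bound the three resulting integrals, writing $v^\mp$ for the velocity before and after an event.

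Sum $\operatorname{sgn}(v_k^-)a_k$ over all reflections in $[0,t]$, where $k$ is the reflected coordinate. This sum is unchanged by reversal. Its forward and backward compensators are
$$
\int_0^t\sum_k\operatorname{sgn}(v_k)a_k\Lambda_k(x,v)\qquad\text{and}\qquad-\int_0^t\sum_k\operatorname{sgn}(v_k)a_k\Lambda_k(x,-v).
$$
They differ by $\int_0^t\sum_kv_ka_k\gamma_k$. Each compensated sum has second moment $(2\pi)^{-1/2}t\sum_k\mathbb Ea_k^2\gamma_k$, so this integral has second moment at most $2t\sum_k\mathbb Ea_k^2\gamma_k$.

Similarly, the sum of $(v_k^--v_k^+)a_k$ over refreshments is unchanged by reversal and has compensators $\pm\int_0^t\sum_k\lambda_kv_ka_k$. This integral therefore has second moment at most $2t\sum_k\lambda_k\mathbb Ea_k^2$.

Finally, $t^{-1}\int_0^t\sum_kv_ka_k$ has second moment at most $\sum_k\mathbb Ea_k^2$ by Jensen's inequality. Combining these bounds with $\|F-S\|^2\le Cn$ gives (2). ∎

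### A.3 What a Gaussian reference measure cannot remove

**Lemma A.4.** *There is $\kappa\in(0,1]$ such that, for all real $a,p,m$,*
$$
\Big|\int e^{i(aW'(y)+py)}q_m(y)\,dy\Big|\le(1+a^2)^{-\kappa}.
$$

*Proof.* Write the integral as $\chi e^{i\theta}$ with $\chi\ge0$, and put $e(y)=|e^{i(aW'(y)+py)}-e^{i\theta}|$. Then $2(1-\chi)=\int e^2q_m$. The function $\Delta(y)=W'(y+1)-2W'(y)+W'(y-1)$ is a non-constant trigonometric polynomial, and
$$
|e^{ia\Delta(y)}-1|\le e(y+1)+2e(y)+e(y-1).
$$
Since $q_m\ge c$ on $[m-1,m+2\pi+1]$, we get $1-\chi\ge c\int_0^{2\pi}|e^{ia\Delta}-1|^2$. On any bounded range of $a$, this is at least a constant times $a^2$.

For large $a$ we use van der Corput's lemma (Stein, 1993, §VIII.1). It states that if $|\Phi^{(j)}|\ge c$ on an interval $I$, with $j\ge2$, then
$$
\Big|\int_Ie^{ia\Phi}q\Big|\le C|a|^{-1/j}\Big(\sup_I|q|+\int_I|q'|\Big).
$$
By analyticity and periodicity, we can divide $\mathbb R$ into intervals of equal length, on each of which some derivative of $W'$ of order between $2$ and a fixed $j_0$ has modulus at least $c$. Take $\Phi=W'+py/a$ and sum over the intervals. This gives $\chi\le C|a|^{-1/j_0}$ for $|a|\ge1$, uniformly in $p$ and $m$. The two estimates together prove the claim for small enough $\kappa$. ∎

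**Lemma A.5.** *For any basis and reference measure, $\mathbb E|G_k|\ge c|\phi_k|$. If moreover $\lambda_k\ge\lambda|\phi_k|_H$, then*
$$
\mathbb E\frac{(\partial_kF)^2}{\gamma_k+\lambda_k+1/t}\le C|\phi_k|\log(2+t|\phi_k|).
$$

*Proof.* Write $\phi=\phi_k$. The function $G_k$ equals $\sum_s\phi(s)W'(y_s)$ plus an affine function of $y$. For any set $B$ of pairwise non-adjacent sites, Lemma A.4 therefore gives
$$
\big|\mathbb E[e^{iaG_k}\mid y_s,\ s\notin B]\big|\le\prod_{s\in B}(1+a^2\phi(s)^2)^{-\kappa}.\tag{3}
$$
Take $a=1/|\phi|$, and let $B$ be a parity class carrying at least half of $|\phi|^2$. Then
$$
a\,\mathbb E|G_k|\ge1-|\mathbb Ee^{iaG_k}|\ge1-(3/2)^{-\kappa},
$$
which is the first claim. For the second, put $\eta=\kappa/9$ and distinguish two cases.

Suppose $\max_s\phi(s)^2>\eta|\phi|^2$. Since
$$
\max_s\phi(s)^2\le\sum_s|\phi(s)^2-\phi(s-1)^2|\le2\sqrt h\,|\phi|\,|\phi|_H,
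$$
we have $\lambda_k\ge c|\phi|$. The claim then follows from Lemma A.2.

Suppose instead that $\max_s\phi(s)^2\le\eta|\phi|^2$. Some residue class modulo $3$ carries at least a third of $|\phi|^2$. Split it into sets $B_1,B_2$, each carrying at least a ninth. By concavity of the logarithm, the right side of (3) for either set is at most $(1+\eta a^2|\phi|^2)^{-1}$. By Fourier inversion, $G_k$ has conditional density at most $C/|\phi|$. Hence
$$
\mathbb E\Big[\frac1{|G_k|+1/t}\ \Big|\ y_s,\ s\notin B_i\Big]\le\frac{C\log(2+t|\phi|)}{|\phi|}.
$$
Each $w_s$ in Lemma A.2 involves at most one site of $B_1\cup B_2$. We can thus write $\partial_kF=Y_1+Y_2$, where $Y_i$ does not depend on the coordinates in $B_i$ and $\|Y_i\|\le C|\phi|$. Now use $(\partial_kF)^2\le2Y_1^2+2Y_2^2$ and condition on the complement of $B_i$ in the $i$-th term. ∎

### A.4 Proofs of the main lower bounds

*Proof of Theorem 3.2.* Lemma A.5 gives $t\sum_k|\phi_k|\le CR$. The displacement bound now follows from (2) and Lemma A.5, and the variance bound is Lemma A.1. If $\tau<\infty$, the correlation of $S_0$ and $S_\tau$ is at most $1/2$. Thus $\mathbb E(S_\tau-S_0)^2\ge\operatorname{Var}S$, which gives the bound on $\rho\tau$. ∎

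*Proof of Theorem 3.1(i).* The middle half of an interval of length $\ell=\ell_k$ contains at least $c\ell$ pairwise non-adjacent sites, and $\phi_k\ge c\sqrt\ell$ there. Each has conditional probability at least $c$ that $|W'(y_s)|\ge c$. Hoeffding's inequality gives $\mathbb P(\gamma_k\le c\ell^{3/2})\le e^{-c\ell}$. Hence $\mathbb E\gamma_k\asymp\ell^{3/2}$, and $\rho\asymp\sum_\ell(n/\ell)\ell^{3/2}\asymp n^{3/2}$.

By Lemma A.2, with Cauchy–Schwarz on the exceptional event,
$$
\mathbb E\frac{(\partial_kF)^2}{\gamma_k+\lambda}\le C\ell^{1/2}+C\ell^3e^{-c\ell}\le C\ell^{1/2}.
$$
The sum over $k$ is at most $Cn$. So (2) gives $\mathbb E(S_t-S_0)^2\le Cn(1+t)$, and $\tau\ge cn^2$ follows as above. ∎

*Proof of Theorem 3.1(ii).* We show that $\mathbb E|G_k|\asymp\ell_k$, and then sum over $k$. The lower bound is in Lemma A.5. For the upper bound, write $G_k=\langle\phi_k,\nabla E\rangle-x_k$. Integration by parts gives
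$$
\mathbb E\langle\phi_k,\nabla E\rangle^2=\mathbb E\langle\phi_k,\nabla^2E\,\phi_k\rangle\le C\ell_k^2 .
$$
Given the path outside the interior of its interval, $x_k$ has density at most $e^{C\ell_k}$ relative to $\mathcal N(0,1)$. Jensen's inequality applied to $e^{x_k^2/4}$ gives $\mathbb Ex_k^2\le C\ell_k$. ∎

## B. A Poincaré inequality

**Proposition B.1.** *For all $f\in H^1(\Pi)$,*
$$
\operatorname{Var}f\le Cn\Big(\sum_s\|D_sf\|\Big)^2 .
$$

The order is sharp, by Lemma A.1 with $f=S$. The proof combines a martingale decomposition, in the spirit of Lu & Yau (1993), with a coupling in which two bridges never separate by more than one period.

*Proof.* It suffices to treat $f\in C_c^\infty$.

*Step 1: transition densities.* Under $\Pi$ the path is a Markov chain. The density of $y_s$ given $y_{s-1}=z$ is
$$
p_s(z,y)=e^{-(y-z)^2/2h-W(y)}Z_s(y)/Z_{s-1}(z),
$$
where $Z_d(y)=e^{-(y_n-y)^2/2h}$ and $Z_{s-1}$ is the normalising constant. This is an exponential family in $z$, so it is stochastically increasing.

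The ratio $R_s(y)=Z_s(y+2\pi)/Z_s(y)$ is non-increasing. This holds for $s=d$, and follows for smaller $s$ from $R_{s-1}(z)=\int p_s(z,y)R_s(y)\,dy$. Moreover
$$
p_s(z+2\pi,y+2\pi)=p_s(z,y)R_s(y)/R_{s-1}(z).
$$
Hence the quantile functions satisfy
$$
Q_s(z,\cdot)\le Q_s(z',\cdot)\le Q_s(z,\cdot)+2\pi\qquad\text{for }z\le z'\le z+2\pi.\tag{4}
$$
The means $M_s(z)$ satisfy the same inequalities. Since $(\log Z_{s-1})'(z)=(M_s(z)-z)/h$, each $(\log Z_s)'$ varies by at most $C$ on intervals of length $2\pi$.

It follows that $\log Z_s(y)$ is within $C$ of its average over $[y-\pi,y+\pi]$. This average is concave, because its derivative is $(2\pi)^{-1}\log R_s(y-\pi)$. Thus $p_s(z,\cdot)$ is within a constant factor of a $(1/h)$-strongly log-concave density. By the Bakry–Émery and Holley–Stroock criteria (Bakry et al., 2014), it has Poincaré constant at most $C$ and Gaussian tails about its mean, uniformly in $s$ and $z$.

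The function $\partial_y\log p_s(z,\cdot)$ has mean zero and varies by at most $C$ on intervals of length $2\pi$. It is therefore bounded in modulus by $C(1+|y-M_s(z)|)$. Also $\partial_z\log p_s=(y-M_s(z))/h$. Consequently
$$
p_s(z',y')\le Ce^{C|y-M_s(z)|}p_s(z,y)\qquad\text{if }|z'-z|,\ |y'-y|\le2\pi.\tag{5}
$$

*Step 2: changing the starting point.* Let $g\in C_c^\infty$ be a function of $y_{r+1},\dots,y_d$, and let $\mathbb E_z$ refer to the chain started at $y_r=z$. We claim that, for $z\le z'\le z+2\pi$,
$$
|\mathbb E_{z'}g-\mathbb E_zg|\le C\sum_{s>r}\big(\mathbb E_z(D_sg)^2\big)^{1/2}.\tag{6}
$$
Run chains $Y,Y'$ from $z,z'$ using common quantiles. By (4), $0\le Y'_s-Y_s\le2\pi$ for all $s$. Changing one coordinate at a time,
$$
g(Y')-g(Y)=\sum_{s>r}\int_{Y_s}^{Y'_s}D_sg(Y_{<s},y,Y'_{>s})\,dy .
$$
Put $\zeta_s=Y_s-M_s(Y_{s-1})$, with $\zeta_{d+1}=0$, and
$$
A_s(Y_{<s},Y_s)=\mathbb E\big[e^{C|\zeta_{s+1}|}\,|D_sg(Y)|\ \big|\ Y_{\le s}\big].
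$$
Given both chains up to step $s$, the continuation $Y'_{>s}$ is the chain started at $Y'_s$. By (5) we may replace this starting point by $y$. The mean modulus of the $s$-th term is therefore at most
$$
C\,\mathbb E\int_{Y_s}^{Y_s+2\pi}A_s(Y_{<s},y)\,dy\ \le\ C\,\mathbb E\big[e^{C|\zeta_s|}A_s(Y_{<s},Y_s)\big],
$$
where we applied (5) again, now to $p_s$. Cauchy–Schwarz and the uniform Gaussian tails prove (6).

*Step 3: martingale decomposition.* Let $f_r=\mathbb E[f\mid y_{\le r}]$ and $a_r=\|f_r-f_{r-1}\|^2$. Step 1 gives $a_r\le C\|D_rf_r\|^2$, and in particular $a_d\le C\|D_df\|^2$. For $r<d$,
$$
D_rf_r=\mathbb E[D_rf\mid y_{\le r}]+\Psi'(0),\qquad\Psi(\delta)=\int\big(f_{r+1}(y_{\le r},y)-f_r\big)p_{r+1}(y_r+\delta,y)\,dy .
$$
Let $0<\delta\le1$ and $\zeta=y-M_{r+1}(y_r)$. Then
$$
\frac{p_{r+1}(y_r+\delta,y)}{p_{r+1}(y_r,y)}=1+\frac{\delta\zeta}h+O(\delta^2)
$$
in $L^2(p_{r+1}(y_r,\cdot))$, uniformly by the Gaussian tails. Hence
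$$
|\Psi'(0)|\le\delta^{-1}|\Psi(\delta)|+C\delta\operatorname{Var}(f_{r+1}\mid y_{\le r})^{1/2}.
$$
Bound $\Psi(\delta)$ by (6) with $g=f(y_{\le r},\cdot)$. Minkowski's inequality then gives
$$
a_r\le C\delta^{-2}\Big(\sum_s\|D_sf\|\Big)^2+C\delta^2a_{r+1}.
$$
Fix $\delta$ with $C\delta^2\le1/2$. Then every $a_r$ is at most $C(\sum_s\|D_sf\|)^2$, and $\operatorname{Var}f=\sum_ra_r$. ∎

## C. Upper bound on the relaxation time

We use the modified norm method of Dolbeault et al. (2015). It requires a vector field with prescribed divergence. Here the field must also be small at coarse dyadic points and depend almost locally on the path.

### C.1 A localised vector field

For $1\le s\le d$ define the weights
$$
e_s=\sum_{\ell:\ \ell/2\text{ divides }s}\ell^{2-\beta},\qquad\omega_s=\sum_{r=1}^d\frac{e_r}{1+(r-s)^2},
$$
where $\ell$ runs over $2,4,\dots,n$. The convolution of $(1+r^2)^{-1}$ with itself is at most $C(1+r^2)^{-1}$. Therefore
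$$
1\le e_s\le\omega_s,\qquad\sum_s\omega_s\le CnL,\qquad\sum_r\frac{\omega_r}{1+(r-s)^2}\le C\omega_s.\tag{7}
$$

Let $D_s^*=-D_s+D_sE$ and $\mathcal A=\sum_s\omega_s^{-1}D_s^*D_s$. This operator is essentially self-adjoint on $C_c^\infty$ (Bakry et al., 2014). By Proposition B.1, Cauchy–Schwarz and (7), its spectral gap is at least $c/(n^2L)$.

For mean zero $f\in L^2(\Pi)$ define the vector field $J=J[f]$ by
$$
J_s=\omega_s^{-1}D_s\mathcal A^{-1}f,
$$
so that $\sum_sD_s^*J_s=f$. Put $\|J\|_\omega^2=\sum_s\omega_s\|J_s\|^2=\langle f,\mathcal A^{-1}f\rangle$.

**Lemma C.1.** *We have $J\in H^1(\Pi)$ and*
$$
\|J\|_\omega^2+\sum_s\mathbb E\Big(\sum_r|D_rJ_s|\Big)^2\le Cn^2L\,\|f\|^2 .
$$

*Proof.* The first term is bounded by the spectral gap. For the second, we may assume by approximation that $a=\mathcal A^{-1}f$ is in $C_c^\infty$ up to a constant. Put $H_{rs}=\|D_rD_sa\|^2/(\omega_r\omega_s)$. Integration by parts gives
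$$
\mathbb E[D_r^*J_r\,D_s^*J_s]=H_{rs}+\mathbb E[(D_rD_sE)J_rJ_s].\tag{8}
$$
The Hessian of $E$ is bounded and tridiagonal. Summing (8) gives $\sum_{r,s}H_{rs}\le\|f\|^2+C\|J\|_\omega^2$.

Next we sum (8) against the weights $1-\cos(\pi(r-s)/n)$. (A similar weighting is used in local spectral gap criteria; see Gosset & Mozgunov, 2016.) The cosine kernel is positive semidefinite, so the left side sums to at most $\|f\|^2$. The weights vanish on the diagonal, are at most $C/n^2$ for $|r-s|=1$, and are always at least $2(r-s)^2/n^2$. Combining the two sums,
$$
\sum_{r,s}\big(1+(r-s)^2\big)H_{rs}\le Cn^2\|f\|^2+C\|J\|_\omega^2\le Cn^2L\|f\|^2 .
$$
Finally, Cauchy–Schwarz and the last inequality in (7) give
$$
\mathbb E\Big(\sum_r|D_rJ_s|\Big)^2\le C\sum_r\big(1+(r-s)^2\big)H_{rs}.\qquad∎
$$

### C.2 Proof of Theorem 3.1(iii)

Let $\mathcal L$ be the generator on $L^2(\mu)$. Write $\mathsf P_kg$ for the average of $g$ over $v_k$, and $\bar g$ for its average over all of $v$. Put
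$$
\mathcal D(g)=\sum_k\lambda_k\|g-\mathsf P_kg\|^2 .
$$
The process without refreshment preserves $\mu$, so $\langle g,\mathcal L^*g\rangle\le-\mathcal D(g)$ on the domain of $\mathcal L^*$. The Efron–Stein inequality gives $\|g-\bar g\|^2\le C\mathcal D(g)$. Below, $K=Cn^2L^2$ with $C$ sufficiently large.

*The test function.* Expand $J[f]=\sum_k\hat J_k\phi_k$ and set $Af=\sum_kv_k\hat J_k$. By (1) and the definition of $e_s$,
$$
\|Af\|^2\le\sum_k\ell_k^{3-\beta}\|\hat J_k\|^2\le C\sum_se_s\|J_s\|^2\le C\|J\|_\omega^2\le K\|f\|^2.\tag{9}
$$
In the coordinates $x$, the divergence equation reads $\sum_k\big((x_k+G_k)\hat J_k-\partial_k\hat J_k\big)=f$. Applying the generator, we obtain $\mathcal LAf=-f+\sum_jr_j$, where
$$
r_j=v_j\sum_{k\ne j}v_k\partial_j\hat J_k+(v_j^2-1)(\partial_j\hat J_j-G_j\hat J_j)-\big(v_j|v_j|\gamma_j+\lambda_jv_j\big)\hat J_j .
$$
This computation holds for smooth compactly supported fields. It extends to $H^1(\Pi)$ because $\mathcal L$ is closed, $G_j$ and $\gamma_j$ are bounded, and multiplication by $x_j$ is bounded from $H^1(\Pi)$ to $L^2(\Pi)$.

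We have $\mathsf P_jr_j=0$. Since $|G_j|,\gamma_j,\lambda_j\le C\ell_j^{3/2}$ and $\sum_k(\partial_j\hat J_k)^2=|\partial_jJ|_H^2\le C|\partial_jJ|^2$,
$$
\frac{\|r_j\|^2}{\lambda_j}\le C\ell_j^{-\beta}\sum_s\|\partial_jJ_s\|^2+C\ell_j^{3-\beta}\|\hat J_j\|^2 .
$$
The hat functions of length $\ell$ have disjoint supports on the grid and height $\sqrt{h\ell}/2$. Hence
$$
\sum_{j:\,\ell_j=\ell}(\partial_jJ_s)^2\le C\ell\Big(\sum_r|D_rJ_s|\Big)^2 .
$$
Summing over levels, Lemma C.1 and (9) give $\sum_j\|r_j\|^2/\lambda_j\le K\|f\|^2$. For mean zero $g$ we conclude that
$$
\langle g,\mathcal LA\bar g\rangle\le-\|\bar g\|^2+\sqrt{K\mathcal D(g)}\,\|\bar g\|\le-\tfrac12\|\bar g\|^2+\tfrac12K\mathcal D(g).\tag{10}
$$

*The remaining term.* Let $g$ be in the domain of $\mathcal L^*$. Put $f'=\overline{\mathcal L^*g}$, $a=\mathcal A^{-1}f'$ and $u_k=\overline{v_kg}$. Then $\sum_k\|u_k\|^2\le C\mathcal D(g)$. Since $\mathcal La=\sum_kv_k\partial_ka$,
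$$
\|J[f']\|_\omega^2=\langle g,\mathcal La\rangle=\sum_s\omega_s\,\mathbb E\Big[J_s[f']\sum_ku_k\phi_k(s)\Big].
$$
The sum $\sum_k\phi_k(s)^2$ is a Brownian bridge variance, so it is at most $T/4$. Cauchy–Schwarz and (7) yield $\|J[f']\|_\omega^2\le Cn^2L\,\mathcal D(g)$. With (9), this gives
$$
|\langle g,Af'\rangle|\le\Big(\sum_k\|u_k\|^2\Big)^{1/2}\|Af'\|\le K\mathcal D(g).\tag{11}
$$

*Conclusion.* Let $g_t=P_t^*g$, with $g$ of mean zero in the domain of $\mathcal L^*$, and define
$$
\Phi(t)=\tfrac12\|g_t\|^2+\frac1{4K}\langle g_t,A\bar g_t\rangle .
$$
By (9), $\frac14\|g_t\|^2\le\Phi(t)\le\frac34\|g_t\|^2$. By (10) and (11),
$$
\Phi'(t)\le-\frac58\mathcal D(g_t)-\frac1{8K}\|\bar g_t\|^2\le-\frac1{8K}\|g_t\|^2\le-\frac{\Phi(t)}{6K}.
$$
Thus $\|P_t^*g\|^2\le3e^{-t/(6K)}\|g\|^2$. By density and duality, the same bound holds for $P_t$ on all mean zero functions. Hence $\tau\le6K\log12\le CT^2L^2$. ∎
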